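# A Short Proof of Kim's Relations Between Dynamic Programming and the Maximum Principle under State Constraints

Claude

*Autonomous unpublished manuscript*

K.-E. Kim related the adjoint function and the Hamiltonian of a normal state-constrained Mayer problem to generalized superdifferentials of the value function, under an invariance condition on the linearized constraint. We derive both of Kim's relations from one elementary estimate, without viability theory. As in the original proof, the terminal cost is differentiable and the constraint is differentiable uniformly in time along the optimal trajectory. Examples show that neither requirement can be omitted.

## 1. Introduction

Let $t_0<T$ and $x_0\in\mathbf R^n$. Given
$$\psi:\mathbf R^n\to\mathbf R,\qquad f:[t_0,T]\times\mathbf R^n\times\mathbf R^m\to\mathbf R^n,\qquad g:[t_0,T]\times\mathbf R^n\to\mathbf R$$
and control sets $U(s)\subset\mathbf R^m$, call an absolutely continuous arc $x$ *admissible* on $[t,T]$ if, for some measurable $u$,
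$$\begin{cases}x'(s)=f(s,x(s),u(s)),\ \ u(s)\in U(s)&\text{a.e. in }[t,T],\\ g(s,x(s))\le0&\forall s\in[t,T].\end{cases}\tag{1.1}$$
The value function is
$$V(t,z)=\inf\{\psi(x(T))\mid x\text{ is admissible on }[t,T],\ x(t)=z\},\tag{1.2}$$
with $\inf\emptyset=+\infty$. Throughout, $(\bar x,\bar u)$ is a pair attaining $V(t_0,x_0)$, and
$$A(s)=\frac{\partial f}{\partial x}(s,\bar x(s),\bar u(s)),\qquad H(s,x,p)=\sup_{u\in U(s)}\langle p,f(s,x,u)\rangle .$$

For a normal problem with $f$ and $\psi$ smooth in $x$, the maximum principle [8, Chapter 5] supplies an absolutely continuous function $p$, a nonnegative Radon measure $\mu$ and a $\mu$-integrable function $\nu$. With $\eta(s)=\int_{[t_0,s)}\nu\,d\mu$, they satisfy
$$-p'(s)=A(s)^*(p(s)+\eta(s))\quad\text{a.e.},\tag{1.3}$$
$$H(s,\bar x(s),p(s)+\eta(s))=\langle p(s)+\eta(s),\bar x'(s)\rangle\quad\text{a.e.},\tag{1.4}$$
$$p(T)+\int_{[t_0,T]}\nu\,d\mu=-\nabla\psi(\bar x(T)).\tag{1.5}$$
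We use no other property of these multipliers.

Without state constraints, Clarke and Vinter [9] interpreted $-p(t)$ as a generalized gradient of $V(t,\cdot)$. The corresponding superdifferential relations are
$$-p(t)\in\partial_+V_x(t,\bar x(t)),\qquad \big(H(t,\bar x(t),p(t)),-p(t)\big)\in\partial_+V(t,\bar x(t))\tag{1.6}$$
(see [2], [6], [12]). Kim [11, Theorems 3.4 and 3.5] obtained analogues of (1.6) for (1.1), assuming that the linearized flow preserves the linearized constraint in the sense of (3.1) below. Other state-constrained relations, under different hypotheses, appear in [3], [4], [5], [7] and [10].

The only earlier proof of Kim's theorems known to us is the original one. It verifies a tangency condition, applies the viability theorem, and mixes the resulting variation with a strictly feasible one. It then checks the constraint separately on, near and away from the contact set.

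We observe that (3.1) forces the normal to the constraint, pulled back by the linearized flow, to have a constant direction. A variation which points strictly inward at one time therefore does so at all times, and this replaces all the steps just listed. What remains is the classical comparison behind (1.6), also used in [11]: move the initial point and keep the optimal control.

## 2. Hypotheses and Definitions

Write $F(s,x)=f(s,x,\bar u(s))$ and let $\varphi(s)$ be the row vector $\frac{\partial g}{\partial x}(s,\bar x(s))$. The standing hypotheses are as follows.

**(H1)** $F$ is measurable in $s$ and differentiable in $x$, and $A$ is continuous. For some $r>0$ and some integrable $k$, the map $F(s,\cdot)$ is $k(s)$-Lipschitz on the ball of radius $r$ about $\bar x(s)$.

**(H2)** $\psi$ is differentiable at $\bar x(T)$, and $(p,\mu,\nu)$ satisfies (1.3)–(1.5).

**(H3)** $g$ is upper semicontinuous, $g(s,\cdot)$ is differentiable at $\bar x(s)$, and
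$$g(s,\bar x(s)+y)\le\varphi(s)y+o(\|y\|)\quad\text{as }y\to0,\text{ uniformly in }s.\tag{2.1}$$

Since $g(s,\bar x(s))\le0$, inequality (2.1) holds whenever the differentiability is uniform in $s$, for instance when $\partial g/\partial x$ is jointly continuous.

**Remark 2.1.** All of this is assumed in [11], directly or through the hypotheses of [8], except for two points which are used there without being listed. The proof of [11, Theorem 3.4] differentiates $\psi$ and takes the transversality condition in the form (1.5). It also bounds the Taylor remainder of $g$ independently of $s$, which gives (2.1). Examples 3.5 and 3.6 show that the theorems are false if either point is dropped.

Let $X$ solve $X'=AX$, $X(t_0)=\mathrm{Id}$. This matrix is invertible and continuously differentiable. Kim's correction terms are
$$\alpha(t)=(X(t)^*)^{-1}\int_t^TX(s)^*A(s)^*\eta(s)\,ds,\qquad \beta(t)=(X(t)^*)^{-1}X(T)^*\int_{[t_0,T]}\nu\,d\mu .$$
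Put $q=-p+\alpha-\beta$.

**Lemma 2.2.** *For every $t\in[t_0,T]$, we have $X(t)^*q(t)=X(T)^*\nabla\psi(\bar x(T))$.*

**Proof.** At $t=T$ this is (1.5). The function $X^*q$ is absolutely continuous, and by (1.3),
$$(X^*q)'=-X^*A^*p+X^*A^*(p+\eta)-X^*A^*\eta=0\quad\text{a.e.}\qquad\square$$

**Definition 2.3** ([11]). Let $W$ be an extended real-valued function which is finite at $z$, and let $E$ be a set of directions. The contingent hypoderivative of $W$ and its generalized superdifferential for $E$ are
$$D_\downarrow W(z)(v)=\limsup_{h\to0^+,\,v'\to v}\frac{W(z+hv')-W(z)}{h},$$
$$\partial_+^EW(z)=\{\xi\mid D_\downarrow W(z)(v)\le\langle\xi,v\rangle\ \ \forall v\in E\}.$$
We write $D_\downarrow V_x$ and $\partial^E_+V_x$ when these are applied to $V(t,\cdot)$.

## 3. Relations between Dynamic Programming and the Maximum Principle

Kim's invariance condition [11, (3.1)] requires that, for every $s\in[t_0,T]$,
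$$\begin{cases}\text{(i)}&\varphi\text{ is differentiable at }s,\\ \text{(ii)}&\varphi(s)y\le0\ \text{ implies }\ (\varphi'(s)+\varphi(s)A(s))y\le0,\\ \text{(iii)}&\text{some }\hat y\text{ satisfies }\varphi(s)\hat y\le0\text{ and }(\varphi'(s)+\varphi(s)A(s))\hat y<0.\end{cases}\tag{3.1}$$

**Lemma 3.1.** *Assume (3.1), and let $w$ solve $w'=Aw$ on $[t_0,T]$. If $\varphi(s)w(s)<0$ for one $s$, then the same holds for every $s$.*

**Proof.** The row vector $N=\varphi X$ is everywhere differentiable, with $N'=(\varphi'+\varphi A)X$. If $N(s)z=0$, then (ii) applied to $y=\pm X(s)z$ gives $N'(s)z=0$. Hence $N'(s)$ is a scalar multiple of $N(s)$. By (iii), $N'(s)\neq0$, so $N(s)\ne0$.

It follows that $(N/\|N\|)'=0$ everywhere, so $N/\|N\|$ is constant. The sign of $\varphi(s)w(s)=N(s)w(t_0)$ is therefore independent of $s$. $\square$

**Notations.** Let $S=\{s\in[t_0,T]\mid g(s,\bar x(s))=0\}$ be the contact set. As in [11, (3.3)], let $\rho>0$ and $\bar w$ satisfy
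$$\bar w'=A\bar w\ \text{ on }[t_0,T],\qquad \varphi(s)\bar w(s)\le-\rho\quad\forall s\in S.\tag{3.2}$$
Kim's sets of directions are
$$E(t)=\begin{cases}\{y\mid\varphi(t)y<0\},&t\in S,\\ \{\lambda y+(1-\lambda)\bar w(t)\mid\varphi(t)y\le0,\ 0<\lambda<1\},&t\notin S,\end{cases}$$
and, where $\bar x'(t)$ exists,
$$\mathcal E(t)=\{(a,a\bar x'(t)+\zeta)\mid a\in\mathbf R,\ \zeta\in E(t)\}.$$

The next estimate allows the initial time to move, so that it covers both theorems.

**Lemma 3.2.** *Assume (3.1) and (3.2). Let $t\in[t_0,T]$ and $\zeta\in E(t)$. If $h_j\to0^+$, $t_j\to t$ in $[t_0,T]$, and $z_j=\bar x(t_j)+h_j\zeta+o(h_j)$, then*
$$V(t_j,z_j)-V(t,\bar x(t))\le h_j\langle q(t),\zeta\rangle+o(h_j).$$

**Proof.** Put $w(s)=X(s)X(t)^{-1}\zeta$. Let $x_j$ solve $x_j'=F(s,x_j)$, $x_j(t_j)=z_j$, and put $y_j=x_j-\bar x$.

*Linearization.* By (H1) and Gronwall's inequality, for large $j$ the arc $x_j$ exists on $[t_j,T]$ and $\|y_j(s)\|\le Ch_j$, with $C$ independent of $j$ and $s$. Define
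$$R_j(s)=F(s,x_j(s))-F(s,\bar x(s))-A(s)y_j(s)$$
for $s\ge t_j$, and $R_j(s)=0$ for $s<t_j$. Then $\|R_j\|/h_j$ is at most $2Ck$, and it tends to zero pointwise because $F(s,\cdot)$ is differentiable. Dominated convergence gives $\int_{t_0}^T\|R_j\|\,ds=o(h_j)$. Since $y_j'=Ay_j+R_j$, variation of constants yields
$$y_j(s)=X(s)X(t_j)^{-1}y_j(t_j)+o(h_j)=h_jw(s)+o(h_j)\tag{3.3}$$
uniformly on $[t_j,T]$.

*Admissibility.* If $S=\emptyset$, the relatively open set $\{g<0\}$ contains the compact graph of $\bar x$, and so it contains the graph of $x_j$ for large $j$.

If $S\ne\emptyset$, then (3.2) and Lemma 3.1 give $\varphi(t)\bar w(t)<0$. Hence $\varphi(t)\zeta<0$ in both cases of the definition of $E(t)$. By Lemma 3.1 again, the continuous function $\varphi w$ has a negative maximum $-\delta$ on $[t_0,T]$. Now (2.1) and (3.3) give, for large $j$,
$$g(s,x_j(s))\le-\delta h_j+o(h_j)<0\qquad\forall s\in[t_j,T].$$

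*Comparison.* We have $V(t,\bar x(t))=\psi(\bar x(T))$, since a cheaper admissible arc from $(t,\bar x(t))$, joined to $\bar x|_{[t_0,t]}$, would contradict optimality. As $x_j$ is admissible for large $j$, (3.3) gives
$$V(t_j,z_j)-V(t,\bar x(t))\le\psi(x_j(T))-\psi(\bar x(T))=h_j\langle\nabla\psi(\bar x(T)),w(T)\rangle+o(h_j).$$
By Lemma 2.2, the last inner product equals $\langle q(t),\zeta\rangle$. $\square$

**Theorem 3.3** ([11, Theorem 3.4]). *Assume (H1)–(H3), (3.1) and (3.2). For every $t\in[t_0,T]$,*
$$-p(t)+\alpha(t)-\beta(t)\in\partial_+^{E(t)}V_x(t,\bar x(t)).$$

**Proof.** Let $\zeta\in E(t)$. For arbitrary $h_j\to0^+$ and $\zeta_j\to\zeta$, apply Lemma 3.2 with $t_j=t$ and $z_j=\bar x(t)+h_j\zeta_j$. This gives $D_\downarrow V_x(t,\bar x(t))(\zeta)\le\langle q(t),\zeta\rangle$. $\square$

The Hamiltonian enters when the initial time varies as well.

**Theorem 3.4** ([11, Theorem 3.5]). *Assume (H1)–(H3), (3.1) and (3.2). For almost every $t\in[t_0,T]$,*
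$$\Big(H(t,\bar x(t),p(t)+\eta(t))+\langle-\alpha(t)+\beta(t)-\eta(t),\bar x'(t)\rangle,\ -p(t)+\alpha(t)-\beta(t)\Big)\in\partial_+^{\mathcal E(t)}V(t,\bar x(t)).$$

**Proof.** Take $t\in(t_0,T)$ at which $\bar x'(t)$ exists and (1.4) holds. The displayed pair then equals $(-\langle q(t),\bar x'(t)\rangle,q(t))$. Its inner product with $(a,a\bar x'(t)+\zeta)\in\mathcal E(t)$ is $\langle q(t),\zeta\rangle$.

For arbitrary $h_j\to0^+$ and $(a_j,v_j)\to(a,a\bar x'(t)+\zeta)$, set $t_j=t+h_ja_j$ and $z_j=\bar x(t)+h_jv_j$. Then
$$z_j-\bar x(t_j)=h_j(v_j-a_j\bar x'(t))+o(h_j)=h_j\zeta+o(h_j).$$
Lemma 3.2 gives $D_\downarrow V(t,\bar x(t))(a,a\bar x'(t)+\zeta)\le\langle q(t),\zeta\rangle$. $\square$

We close with the examples announced in Remark 2.1. In both, $[t_0,T]=[0,1]$, $U=\{0\}$, $f=0$ and $x_0=0$. Thus $\bar x=0$ is optimal, and $p=0$, $\mu=0$ are normal multipliers in the sense of [8].

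**Example 3.5** (the uniformity in (2.1) cannot be omitted). Let $n=1$, $\psi=0$ and
$$g(s,x)=e^sx+\frac{6(1-s)x^2}{(1-s)^2+x^2},\qquad g(1,0)=0.$$
The fraction is homogeneous of degree one in $(1-s,x)$ and smooth away from the origin of these variables, so $g$ is locally Lipschitz. Each $g(s,\cdot)$ is smooth, and $\varphi(s)=e^s$. Conditions (3.1) and (3.2) hold with $\bar w=-1$ and $\rho=1$, and $E(t)=(-\infty,0)$.

For $t<1$ and small $\epsilon>0$ we have $g(t,-\epsilon)<0$, but
$$g(1-\epsilon,-\epsilon)=(3-e^{1-\epsilon})\epsilon>0.$$
Hence $V(t,-\epsilon)=+\infty$, and the superdifferentials in both theorems are empty for every $t<1$.

**Example 3.6** (a Lipschitz cost does not suffice). Let $n=2$, $g(s,x)=e^sx_1$ and $\psi(x)=|x_2|$. Conditions (3.1) and (3.2) hold with $\bar w=(-1,0)$ and $\rho=1$. Here $E(t)=\{\zeta\mid\zeta_1<0\}$, and $V(t,x)=|x_2|$ for $x_1\le0$.

Testing an element $\xi\in\partial_+^{E(t)}V_x(t,0)$ on the directions $(-\epsilon,\pm1)$ and averaging would give $1\le-\epsilon\xi_1$ for every $\epsilon>0$. So this set is empty. Taking $a=0$ shows that $\partial_+^{\mathcal E(t)}V(t,0)$ is empty too.
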